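\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{observation}{Observation}

\begin{document}

\title{A Simple One-Recourse Algorithm for Online Unweighted Knapsack with Removable Items of Bounded Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Simple One-Recourse Algorithm for Removable Online Knapsack}
\institute{}
\maketitle

\begin{abstract}
In the online unweighted knapsack problem with removal, an algorithm fills a
knapsack of capacity $1$ with items that arrive one by one, and it may discard
packed items at any time. A recourse operation brings back one discarded item.
Fotakis, Gourv\`es, Pagourtzis and Patsilinakos showed that $\lfloor k/2\rfloor$
such operations give a competitive ratio of $\frac{k+1}{k+2}$ when all sizes are
at most $1/k$, for a known integer $k\ge3$. We give a short, self-contained proof
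of this guarantee, using a different deterministic algorithm that needs only one
recourse operation and works for every $k\ge1$. Two brief additions to the proof
give the ratio $3/4$ for sizes at most $5/8$ and remove the need to know $k$. The
latter strengthens the main adaptive guarantee of Fotakis et al. We also show that
their adaptive ratio with one recourse operation can be attained with none.
\end{abstract}

\section{Introduction}

An instance of the online unweighted knapsack problem is a finite sequence of
items, revealed one per round. An item $o$ has a \emph{size} $|o|\in(0,1]$. A set
$X$ of items has \emph{value} $v(X)=\sum_{o\in X}|o|$, and it \emph{fits} if
$v(X)\le1$. An algorithm maintains a set $S$ that fits, and it is not told which
round is the last. It is \emph{$\rho$-competitive} if its final set always
satisfies $v(S)\ge\rho\,v(S^*)$, where $S^*$ is a most valuable set that fits. All
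algorithms in this article are deterministic.

No positive ratio is possible when decisions are final~\cite{MSV95}. We therefore
allow packed items to be \emph{removed} for free, in which case the optimal ratio
is $(\sqrt5-1)/2$, as shown by Iwama and Taketomi~\cite{IT02}. Two extensions of
this model give better ratios.

In the first, rejected and removed items go to a \emph{buffer}, and a
\emph{recourse operation} moves one buffered item into $S$. B\"ockenhauer
\emph{et al.}~\cite{BKMRSW26} proved that the optimal ratio with a total of
$r\in\{1,2,3\}$ such operations is $\frac{r+1}{r+2}$.

In the second, all sizes are at most some $u\le1$. Gourv\`es and
Pagourtzis~\cite{GP24} assumed that $u$ is known. For $u\le1/k$, with $k$ a
positive integer, their results give the ratio
$\gamma_k=\frac{k-2+\sqrt{k^2+4}}{2k}$ without recourse. If
$m_k=\frac{k+\sqrt{k^2+4}}{2}$, then
\begin{equation}\label{eq:gamma}
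m_k=k+\frac1{m_k}\in(k,k+1)
\qquad\text{and}\qquad
\gamma_k=\frac{m_k-1}{k}=\frac{m_k}{m_k+1}<\frac{k+1}{k+2}.
\end{equation}

Fotakis, Gourv\`es, Pagourtzis and Patsilinakos~\cite{FGPP26} combined the two
extensions. They also introduced \emph{adaptive} algorithms, which are given no
information about $u$. Their main guarantees for known and for unknown $u$ are the
following.
\begin{enumerate}
\item[(A)] For each integer $k\ge3$, there is an algorithm with at most
$\lfloor k/2\rfloor$ recourse operations that is $\frac{k+1}{k+2}$-competitive
when $u\le1/k$ \cite[Thm.~1]{FGPP26}.
\item[(B)] There is an adaptive algorithm with at most one recourse operation
that, for each integer $k\ge1$, is $\gamma_{\max\{k-1,1\}}$-competitive when
$u\le\frac{2}{k-1+\sqrt{(k-1)^2+4}}$ \cite[Thm.~6]{FGPP26}.
\end{enumerate}

\subsection{Contribution}

We derive (A) and (B), in stronger forms, from one short lemma. In
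Section~\ref{sec:recourse} we prove that a \emph{single} recourse operation gives
the ratio $\frac{k+1}{k+2}$ when $u\le1/k$, for every integer $k\ge1$
(Theorem~\ref{thm:main}). This implies (A). In Section~\ref{sec:adaptive} we show
that $k$ need not be known (Theorem~\ref{thm:adaptive}). This implies (B).

The algorithm behind (A) in~\cite{FGPP26} keeps about $k/2$ of the smallest and
about $k/2$ of the largest items above a size threshold, so that it can rebuild a
best set of such items from the buffer. It is analyzed by an induction on the
ratio, with cases according to the cardinality and the value of that best set. The
proof of (B) compares a second algorithm with that of~\cite{GP24}. It relies on
the guarantee proved there and on several inequalities between consecutive
constants $\gamma_k$.

Our algorithm never needs to rebuild a best set. Its removal rule keeps the value
above $\frac{k}{k+1}$, which is only $\frac1{(k+1)(k+2)}$ below the goal. Either
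one swap with the buffer reaches the goal, or every swap gains so little that $S$
is already close to optimal. Moreover, $\frac{k}{k+1}$ is exactly the goal for the
parameter $k-1$, and this gives adaptivity. The proofs use no earlier result.

Two further guarantees of~\cite{FGPP26} follow in the same way. Our algorithm,
unchanged, is $\frac34$-competitive when $u\le5/8$ (Theorem~\ref{thm:58}). In
\cite[Thm.~2]{FGPP26} this takes a separate algorithm and twelve cases. An
adaptive variant without recourse is $\gamma_k$-competitive when $u\le1/k$
(Theorem~\ref{thm:removal}), which improves on \cite[Thm.~4]{FGPP26}.

We obtain all these guarantees with our own algorithms and do not reanalyze the
pseudocode of~\cite{FGPP26}. The impossibility results and the learning-augmented
variant of that paper are not treated here.

\subsection{Additional Related Work}

Several ingredients of our proofs are known. Stopping at a solution of high enough
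value, dropping small items to reach such a solution, and keeping the smallest
large items in the hope that one more will fit are used
in~\cite{IT02,GP24,FGPP26}. Our size classes are those of
\cite[Thm.~1]{FGPP26}. That paper also updates a parameter from the largest size
seen, and uses the fact that the value left after a removal can meet all later
goals. The guarantee of Theorem~\ref{thm:main} for $k=1$ is
\cite[Thm.~2]{BKMRSW26}. The new ingredients in the proofs of (A) and (B) are the
removal rule of Algorithm~\ref{alg:main} and the estimate by single swaps.

Other models charge for removing items~\cite{HKM14}, for reserving
them~\cite{BGLMR23}, or for both~\cite{BKSSW26}. Randomization and predictions for
the problem with free removal are studied in~\cite{GGHKK26}.

\section{An Algorithm with One Recourse}\label{sec:recourse}

\subsection{Items of Size at Most $1/k$}

Algorithm~\ref{alg:main} has one parameter, a threshold $t\in(0,1)$. A
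\emph{target} is a set with value in $[t,1]$. An item is \emph{large} if its size
exceeds $1-t$, and \emph{small} otherwise. Items are ordered by size, with ties
broken by arrival time; $\min$ and $\max$ refer to this order.

When an item $o$ arrives, let $P=S\cup\{o\}$ and let $L$ be the set of large items
of $P$. A set of revealed items is \emph{available} in this round if at most one
of its members lies outside $P$. The algorithm packs an available target as soon
as there is one, and then halts. It therefore uses at most one recourse operation.
A round with $v(P)>1$ and no available target is an \emph{overflow}. At an
overflow the algorithm removes the largest item of $L$, unless the rest of $L$ is
too light, in which case it removes the smallest item of $L$.

\begin{algorithm}[t]
\caption{threshold $t$, at most one recourse operation}\label{alg:main}
\begin{algorithmic}[1]
\State $S\gets\emptyset$
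\While{a new item $o$ arrives}
  \State $P\gets S\cup\{o\}$, \quad $L\gets\{x\in P:|x|>1-t\}$
  \If{there is an available target $T$}
     \State $S\gets T$ and \textbf{halt} \Comment{\emph{all later items are rejected}}
  \ElsIf{$v(P)\le1$}
     \State $S\gets P$
  \ElsIf{$v(L\setminus\{\max L\})>1-1/|L|$}
     \State\label{line:max} $S\gets P\setminus\{\max L\}$
  \Else
     \State\label{line:min} $S\gets P\setminus\{\min L\}$
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every integer $k\ge1$, Algorithm~\ref{alg:main} with $t=\frac{k+1}{k+2}$ is
$\frac{k+1}{k+2}$-competitive when $u\le1/k$, and it uses at most one recourse
operation.
\end{theorem}

A run that halts ends with a set that fits and has value at least
$t\ge t\,v(S^*)$. Its earlier rounds form a non-halting run on a shorter instance.
So only non-halting runs need to be examined, both for the ratio and to check that
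$S$ always fits. We use the following condition, which holds in the setting of
Theorem~\ref{thm:main}:
\begin{equation}\tag{$C_k$}
\text{all sizes are at most $1/k$, and any $k+1$ large items have value at least $t$.}
\end{equation}

\begin{observation}\label{obs:round}
Consider a round that starts with a set $S$ that fits and has no available target.
If the revealed items satisfy $(C_k)$, then:
\begin{enumerate}
\item[(a)] an available set with at most $k$ large items has value less than $t$;
\item[(b)] an available set of $k+1$ large items does not fit;
\item[(c)] if the round is an overflow, then $S$ has exactly $k$ large items,
$|L|=k+1$, and $P\setminus\{x\}$ fits for every $x\in L$.
\end{enumerate}
\end{observation}

\begin{proof}
A set violating (a) is not a target, so its value exceeds $1$, although its large
items fit. Drop its small items one by one until it fits. The last step starts
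above $1$ and loses at most $1-t$, so it leaves an available target, a
contradiction. A set violating (b) is itself a target. For (c), the set $S$ has at
most $k$ large items by (b), and $P$ has at least $k+1$ by (a). Finally,
$P\setminus\{x\}$ fits by (a). \qed
\end{proof}

In particular, $S$ fits throughout a non-halting run under $(C_k)$. If such a run
has no overflow, then it packs every item and is optimal. The next lemma describes
the remaining runs.

\begin{lemma}\label{lem:main}
Suppose that the instance satisfies $(C_k)$, and that Algorithm~\ref{alg:main} has
an overflow and does not halt. Then:
\begin{enumerate}
\item[(i)] the final set $S$ consists of all small items and exactly $k$ large
items, and these $k$ items have value greater than $\frac{k}{k+1}$;
\item[(ii)] $S^*$ has at most $k$ large items.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Small items are never discarded. Each overflow leaves $k$ large items of value
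greater than $\frac{k}{k+1}$. At line~\ref{line:max} this has just been tested,
and line~\ref{line:min} removes the smallest of $k+1$ items whose value exceeds
$1$ by (b). Again by (b), the next large item, if any, causes another overflow.

(ii) Line~\ref{line:min} is executed at most once. Indeed, whenever it is
executed, the $k$ smallest items of $L$ have value at most $\frac{k}{k+1}$. So the
item $w$ removed the first time has size at most $\frac1{k+1}$. At a second
execution, $w$ and the $k$ smallest items of $L$ would form an available set that
fits, contrary to (b).

Now let $Y$ consist of the $k+1$ smallest large items of the instance, and
consider the round in which the last of them arrives. No member of $Y$ was removed
earlier at line~\ref{line:max}, because $\max L\in Y$ and $|L|=k+1$ force $L=Y$.
Thus at most one member of $Y$ is in the buffer, and $Y$ is available. By (b) it
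does not fit, and hence no $k+1$ large items fit. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
We may assume that Lemma~\ref{lem:main} applies. Then $S^*\setminus S$ consists of
at most $k$ items, all large, and they can be paired with distinct large items of
$S\setminus S^*$. Let $y\in S^*\setminus S$ be paired with $x$. The set
$(S\setminus\{x\})\cup\{y\}$ has $k$ large items and is available in the last
round. By (a) and (i),
\[
|y|-|x|<t-v(S)<\frac{k+1}{k+2}-\frac{k}{k+1}=\frac1{(k+1)(k+2)}.
\]
Summing over the pairs gives
\[
v(S^*)-v(S)\le\frac{k}{(k+1)(k+2)}<\frac{v(S)}{k+2}\le\frac{v(S^*)}{k+2},
\]
so $v(S)>\frac{k+1}{k+2}\,v(S^*)$. \qed
\end{proof}

Since $1\le\lfloor k/2\rfloor$ for $k\ge3$, the proof of (A) is complete.

\subsection{Items of Size at Most $5/8$}

For $t=3/4$ the same algorithm tolerates bigger items. As in~\cite{FGPP26}, we use
the fact that two items with sizes in $(\frac14,\frac38]$ and
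$(\frac12,\frac58]$ form a target.

\begin{theorem}\label{thm:58}
Algorithm~\ref{alg:main} with $t=\frac34$ is $\frac34$-competitive when
$u\le5/8$, and it uses at most one recourse operation.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} with $k=2$, it suffices to consider a non-halting run in
which some item $z$ has size in $(\frac12,\frac58]$. No item has size in
$(\frac14,\frac38]$, since it would form a target with $z$, available when the
later of the two arrives. So all large items exceed $\frac38$, and $(C_1)$ holds.
Let $s$ be the value of all small items. If there is no overflow, then $S$ is
optimal. Otherwise Lemma~\ref{lem:main} gives $v(S)>s+\frac12$ and
$v(S^*)\le s+\frac58$, so $v(S)>\frac45\,v(S^*)$. \qed
\end{proof}

\section{Adaptive Algorithms}\label{sec:adaptive}

From now on $u$ is unknown. The \emph{level} of a round is $\lfloor1/M\rfloor$,
where $M$ is the largest size revealed so far, including that of the new item. The
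level never increases, and it is always at least $k$ if $u\le1/k$.

\subsection{Removal and One Recourse}

Write $t_j=\frac{j+1}{j+2}$. The \emph{adaptive version} of
Algorithm~\ref{alg:main} uses the threshold $t=t_j$ in every round of level $j$.

\begin{theorem}\label{thm:adaptive}
The adaptive version of Algorithm~\ref{alg:main} uses at most one recourse
operation. For every integer $k\ge1$, it is $\frac{k+1}{k+2}$-competitive when
$u\le1/k$.
\end{theorem}

\begin{proof}
All thresholds used are at least $t_k$. As before, it suffices to consider a
non-halting run with an overflow. Let $\ell\ge k$ be the level of the first
overflow.

Up to the last round of level $\ell$, the run agrees with the run for the fixed
threshold $t_\ell$. Indeed, before the first overflow both pack every item: the
fixed run cannot halt there, since its target would be available to the adaptive
run at the first overflow. From that round on, the two runs have the same state
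and threshold.

By Lemma~\ref{lem:main}(i), the last round of level $\ell$ ends with
$1\ge v(S)>\frac{\ell}{\ell+1}$. If a round of level $j<\ell$ followed, then $S$
would be an available target in it, because $t_j\le\frac{\ell}{\ell+1}$. Hence the
instance ends at level $\ell$, and Theorem~\ref{thm:main} gives the ratio
$t_\ell\ge t_k$. \qed
\end{proof}

To deduce (B), put $j=\max\{k-1,1\}$. The hypothesis of (B) implies $u\le1/j$, so
Theorem~\ref{thm:adaptive} gives the ratio $\frac{j+1}{j+2}$. This exceeds
$\gamma_j$ by~\eqref{eq:gamma}.

\subsection{Removal Only}

We finish with a complement that is not needed for (A) or (B).
Algorithm~\ref{alg:removal} is essentially the algorithm of~\cite{GP24}, with its
parameter set to the current level. The size bound~\eqref{eq:size} below rests on
the identity behind the choice of $\gamma_k$ in that paper.

\begin{algorithm}[t]
\caption{adaptive, no recourse}\label{alg:removal}
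\begin{algorithmic}[1]
\State $S\gets\emptyset$
\While{a new item $o$ arrives}
  \State $P\gets S\cup\{o\}$, \quad $t\gets\gamma_j$, where $j$ is the level of the round
  \If{$P$ contains a target $T$}
     \State $S\gets T$ and \textbf{halt}
  \ElsIf{$v(P)\le1$}
     \State $S\gets P$
  \Else
     \State $S\gets P\setminus\{\max P\}$
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:removal}
For every integer $k\ge1$, Algorithm~\ref{alg:removal}, which is adaptive and uses
no recourse, is $\gamma_k$-competitive when $u\le1/k$.
\end{theorem}

\begin{proof}
Here ``available'' means ``contained in $P$''. The proof of
Observation~\ref{obs:round} is unaffected. Let
$c_j=1-\gamma_j=\frac1{m_j+1}>\frac1{j+2}$. Condition $(C_j)$ holds in a round of
level $j$, since $(j+1)c_j>\gamma_j$. So $S$ always fits, and it again suffices to
consider a non-halting run whose first overflow has level $\ell\ge k$.

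By (c), this overflow occurs when the $(\ell+1)$-th item bigger than $c_\ell$
arrives. After it, and as long as the level is $\ell$, the overflows are exactly
the arrivals of large items, by (b) and (c). During this time $S$ consists of all
small items and the $\ell$ smallest large items revealed, and $v(S)>1-1/\ell$.

Suppose that a new item $o$ lowers the level from $\ell$ to $j$. Then
$|o|>1/\ell$, so this round is an overflow, and by (c) the set $S$ has $j$ items
bigger than $c_j>\frac1{j+2}$. Their sizes are at most $1/\ell$, which forces
$j=\ell-1$. Since $c_{\ell-1}>c_\ell$, they belonged to $L$ at the previous
overflow. So did the item removed then, which is at least as big. These $\ell$
items have value greater than
\[
\ell\,c_{\ell-1}=\frac{\ell}{\ell+1/m_{\ell-1}}>\frac{\ell}{\ell+2/3}
\ge\frac{\ell+1}{\ell+2}>\gamma_\ell ,
\]
where we used $m_{\ell-1}\ge m_1>3/2$ and $\ell\ge2$. This contradicts (a) at the
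previous overflow.

Hence the instance ends at level $\ell$. The $\ell+1$ smallest large items all lie
in $P$ when the last of them arrives, so $S^*$ has at most $\ell$ large items by
(b). Every large item $x$ belongs to $L$ at some overflow. Applying (a) to $x$ and
$\ell-1$ other members of $L$ gives
\begin{equation}\label{eq:size}
|x|<\gamma_\ell-(\ell-1)c_\ell=(m_\ell-\ell+1)\,c_\ell
=\Bigl(1+\frac1{m_\ell}\Bigr)c_\ell=\frac{c_\ell}{\gamma_\ell}.
\end{equation}
If $s$ is the value of all small items, then $v(S)\ge s+\ell c_\ell$ and
$v(S^*)\le s+\ell c_\ell/\gamma_\ell$. The ratio is therefore at least
$\gamma_\ell\ge\gamma_k$. \qed
\end{proof}

Under the hypothesis of (B), Theorem~\ref{thm:removal} gives the ratio
$\gamma_{\max\{k-1,1\}}$ without recourse, whereas \cite[Thm.~4]{FGPP26} gives
$\gamma_{\max\{k-2,1\}}$. So the ratio in (B) can be attained by removal alone.

\begin{thebibliography}{9}

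\bibitem{BKMRSW26}
B\"ockenhauer, H.-J., Klasing, R., M\"omke, T., Rossmanith, P., Stocker, M.,
Wehner, D.: Online knapsack with removal and recourse. J. Comput. Syst. Sci.
\textbf{155}, 103697 (2026)

\bibitem{BKSSW26}
B\"ockenhauer, H.-J., Komm, D., Skodinis, E., Stocker, M., Whittington, P.: Pack,
remove, reserve -- online knapsack with second thoughts. arXiv:2607.13955 (2026)

\bibitem{BGLMR23}
Burjons, E., Gehnen, M., Lotze, H., Mock, D., Rossmanith, P.: The online simple
knapsack problem with reservation and removability. In: MFCS 2023. LIPIcs,
article~29 (2023)

\bibitem{FGPP26}
Fotakis, D., Gourv\`es, L., Pagourtzis, A., Patsilinakos, P.: Leveraging recourse
and size bounds for online knapsack with removable items. arXiv:2610.40290 (2026).
Preliminary version in IWOCA 2026

\bibitem{GGHKK26}
Gehnen, M., G\"uven, K., H\"achler, V., Komm, D., Kr\'alovi\v{c}, R.: Improved
results for knapsack with removal. In: MFCS 2026. LIPIcs, vol.~386,
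pp.~51:1--51:14 (2026)

\bibitem{GP24}
Gourv\`es, L., Pagourtzis, A.: Removable online knapsack with bounded size items.
In: SOFSEM 2024. LNCS, Springer (2024)

\bibitem{HKM14}
Han, X., Kawase, Y., Makino, K.: Online unweighted knapsack problem with removal
cost. Algorithmica \textbf{70}, 76--91 (2014)

\bibitem{IT02}
Iwama, K., Taketomi, S.: Removable online knapsack problems. In: ICALP 2002. LNCS,
vol.~2380, pp.~293--305. Springer (2002)

\bibitem{MSV95}
Marchetti-Spaccamela, A., Vercellis, C.: Stochastic on-line knapsack problems.
Math. Program. \textbf{68}, 73--104 (1995)

\end{thebibliography}

\end{document}
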